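# Regularized monotonic regression: a superlinear rate for SPAV and its termination on noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract** Smoothed Monotonic Regression (SMR) adds a quadratic penalty on successive differences to isotonic least squares. Burdakov and Sysoev proved that their Smoothed Pool-Adjacent-Violators (SPAV) algorithm solves it in at most $n-1$ iterations, although a few iterations sufficed in their experiments. We sharpen this bound without changing the algorithm. For all data and all positive weights and penalties, $k$ iterations multiply the error by at most $e^{D/2}(D/k)^k$, where $D$ is bounded in terms of the weights and penalties alone. For polynomially bounded inputs with independent noise of polynomially bounded density, this gives exact termination in $O(\log n/\log\log n)$ iterations with high probability when the penalty is scaled as in those experiments. That order is attained. Our main result covers weak smoothing as well. Suppose that the weights are one, the penalties are at least $n^{-O(1)}$, and the data are a monotone signal plus Gaussian noise, with polynomially bounded signal-to-noise ratio. Then SPAV, started from the empty active set, finds the exact solution in $O(\log^4 n)$ iterations with high probability.

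**Keywords:** Monotonic regression, regularization, dual active-set method, superlinear convergence, probabilistic analysis.

## 1 Introduction

Monotonic regression recovers a nondecreasing response function $\chi$ from observations

$$a_i=\chi(t_i)+\epsilon_i,\qquad t_1<\dots<t_n, \tag{1}$$

where the $\epsilon_i$ are errors. Its least squares fit is a step function. To obtain a smoother fit, Burdakov and Sysoev [4, 15] introduced the SMR problem

$$\min_{x\in R^n}\ \sum_{i=1}^n w_i(x_i-a_i)^2+\sum_{i=1}^{n-1}\mu_i(x_{i+1}-x_i)^2,\qquad\text{s.t.}\quad x_1\le\dots\le x_n. \tag{2}$$

We assume throughout that all $w_i$ and $\mu_i$ are positive. The experiments in [4] use unit weights and the penalties

$$\mu_i=\mu/(t_{i+1}-t_i)^2. \tag{3}$$

Each iteration of their SPAV algorithm makes all violated constraints active and solves one tridiagonal system. Let $S^*$ be the optimal active set. By [4, Theorem 5], SPAV started from any $S\subseteq S^*$ terminates in at most $n-1-|S|$ iterations. However, their study of 500 noisy instances never recorded more than five. To our knowledge, the linear bound has remained the best one available for SPAV with positive penalties.

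SPAV is related to Chandrasekaran's method [6] and to semismooth Newton methods for M-matrices [8]. For the latter, monotone convergence, local superlinear convergence and local mesh independence are known [8, 9]. These results do not give a sublinear count of iterations from a cold start. Other approaches to such problems include a generalized lasso formulation [12] and dynamic programming [1, 10]. In particular, Agarwal, Phillips and Sadri [1] solve the related Lipschitz isotonic problem in $O(n\log n)$ time with a search tree. Our subject is the number of iterations of SPAV, and we do not claim that it is the fastest method for (2).

The strength of smoothing will be measured by

$$\rho=\Big(\sum_i w_i\Big)\Big(\sum_i 1/\mu_i\Big).$$

For unit weights and penalties (3), we have $\rho\le2/\mu$ if the $t_i$ are equally spaced in $[0,1]$, and $\mathbb E\rho\le2/\mu$ if they are uniformly distributed there. We prove three results.

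- For all data, the error after $k$ iterations is at most $e^{D/2}(D/k)^k$ times the initial error, where $D\le2\sqrt\rho$ (Theorem 3).
- Suppose that the inputs are polynomially bounded and the observations are independent, with polynomially bounded densities. If $\rho=O(\log n)$, then SPAV terminates in $O(\log n/\log\log n)$ iterations with high probability (Theorem 5). This order cannot be improved under these assumptions.
- Suppose that the weights are one, $\mu_i\ge n^{-O(1)}$, and (1) holds with Gaussian errors and polynomially bounded signal-to-noise ratio. Then, whatever the value of $\rho$, SPAV started from the empty set terminates in $O(\log^4n)$ iterations with high probability (Theorem 10).

Exact termination in $o(n)$ iterations requires some assumption on the data, as Example 1 shows.

Section 2 rewrites SPAV in dual variables. Section 3 contains the first two results, and Section 4 contains the third. Section 5 lists the questions that remain.

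## 2 SPAV algorithm

We write $[i,j]=\{i,\dots,j\}$. For $S\subseteq[1,n-1]$, let $x(S)$ minimize the objective in (2) subject to $x_j=x_{j+1}$, $j\in S$. The algorithm of [4] is as follows.

**Algorithm 1. SPAV**
input $a$, $w$, $\mu$ and $S\subseteq S^*$
**while** $V=\{j\notin S:\ x_j(S)\ge x_{j+1}(S)\}$ is not empty **do**
  set $S\leftarrow S\cup V$
**end while**
return $x(S)$

Let $S_t$, $V_t$ and $x^t=x(S_t)$ be the values after $t$ iterations, kept constant after termination. The *free sets* $F_t$ and $F^*$ are the complements of $S_t$ and $S^*$.

For $u\in R^{n-1}$, set $u_0=u_n=0$ and $(Bu)_i=u_i-u_{i-1}$, $i\in[1,n]$. Define

$$L=B^T\operatorname{diag}(w)^{-1}B,\qquad f=-B^Ta,\qquad \kappa_j=1/\mu_j,\qquad K=\operatorname{diag}(\kappa).$$

Let $K_F$ be $K$ with the entries outside $F$ replaced by zero, and let $A_F=L+K_F$. We abbreviate $A_t=A_{F_t}$ and $A_*=A_{F^*}$. The sum of $L$ and a nonnegative diagonal matrix is a tridiagonal Stieltjes matrix. Its inverse, and the inverses of its principal submatrices, therefore have nonnegative entries. With $W_i=w_1+\dots+w_i$ and $W=W_n$,

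$$(L^{-1})_{ij}=W_i(W-W_j)/W,\qquad i\le j. \tag{4}$$

We use the variables $u_j=\sum_{i\le j}w_i(x_i-a_i)$. The stationarity conditions for $x(S)$ say that $u_n=0$, and that $x_{j+1}-x_j=\kappa_ju_j$ for free $j$. The multiplier of an active constraint is $-2u_j$. Since the vector of increments of $x$ is $f-Lu$, SPAV takes the form

$$A_tu^t=f,\qquad V_t=\{j\in F_t:\ u^t_j\le0\},\qquad F_{t+1}=F_t\setminus V_t.$$

Write $u_+$ and $u_-$ for the positive and negative parts of $u$, and put

$$\Phi(u)=\tfrac12u^TLu+\tfrac12u_+^TKu_+-f^Tu,\qquad g(u)=\nabla\Phi(u)=Lu+Ku_+-f.$$

The optimality conditions for (2) read $g(u^*)=0$, and $F^*=\{j:u_j^*>0\}$. For any $u$ and $v$, we have $g(u)-g(v)=(L+\tilde K)(u-v)$ with a diagonal matrix $0\le\tilde K\le K$. Hence

$$g(u)\ge g(v)\ \Rightarrow\ u\ge v. \tag{5}$$

Call $S_0$ *dual feasible* if $u^0\le0$ on $S_0$. The empty set is dual feasible. If $S_0\subseteq S^*$ is not dual feasible, we redefine $\kappa_j=0$ for $j\in S_0$, which changes neither the iterates nor $u^*$. In both cases, $Ku^0_+$ vanishes on $S_0$.

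Errors are measured in the norm

$$\|z\|_H^2=\sum_i w_iz_i^2+\sum_i\mu_i(z_{i+1}-z_i)^2.$$

We shall use the quantities

$$\Gamma_t=\|x^t-x^*\|_H^2,\qquad r_t=(u^t)^TK_{V_t}u^t,\qquad E(u)=2(\Phi(u)-\Phi(u^*)).$$

Strong convexity gives $E(u)\ge(u-u^*)^TL(u-u^*)$.

**Lemma 1** *For every $t$, we have $u^t\ge u^{t+1}\ge u^*$, $F_t\supseteq F^*$ and $g(u^t)=-K_{V_t}u^t\ge0$. Moreover, $\Gamma_0\le f^Tu^*\le\sum_i w_ia_i^2$, and*

$$\Gamma_s-\Gamma_t=\|x^s-x^t\|_H^2\quad(s\le t),\qquad \Gamma_t=r_t+E(u^t),\qquad \Gamma_{t+1}\le E(u^t). \tag{6}$$

*Proof.* Subtracting two consecutive systems gives

$$A_{t+1}(u^t-u^{t+1})=-K_{V_t}u^t\ge0, \tag{7}$$

so the iterates decrease. Thus $Ku^t_+$ vanishes on $S_t$, which gives the formula for $g(u^t)$. By (5), $u^t\ge u^*$, so no index of $F^*$ becomes active.

The objective in (2) equals $f^Tu^t\ge0$ at $x^t$. It equals $f^Tu^*$ at $x^*$, and this is at most its value at $x=0$. The point $x^s$ minimizes the objective over a subspace containing $x^t$ and $x^*$. This yields $\Gamma_t=f^Tu^*-f^Tu^t$ and the first identity in (6). The second follows from $2\Phi(u^t)=-f^Tu^t-r_t$ and $2\Phi(u^*)=-f^Tu^*$. Finally, the penalty terms indexed by $V_t$ contribute $r_t$ to $\|x^t-x^{t+1}\|_H^2$, so $\Gamma_{t+1}\le\Gamma_t-r_t$. ∎

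## 3 Convergence of SPAV

We follow the progress of the algorithm by means of

$$D_t=\ln\frac{\det A_t}{\det A_*},\qquad \Delta_t=D_t-D_{t+1}\ge0.$$

The idea of deriving a superlinear rate from a determinant potential comes from the analysis of quasi-Newton methods [5, 14].

**Lemma 2** *We have $D_0\le2\sqrt\rho$.*

*Proof.* Expanding in principal minors gives

$$e^{D_0}\le\det(I+L^{-1}K)=\sum_{T}\det L^{-1}[T]\prod_{j\in T}\kappa_j.$$

By (4), $L^{-1}\preceq(\min\{W_i,W_j\})_{i,j}$. A principal minor of order $k$ of the latter matrix is a product of $k$ positive numbers with sum at most $W$. It is therefore at most $W^k/k!$. The sum of $\prod_{j\in T}\kappa_j$ over $|T|=k$ is at most $(\sum_j\kappa_j)^k/k!$. Hence $e^{D_0}\le\sum_k\rho^k/(k!)^2\le e^{2\sqrt\rho}$. ∎

**Theorem 3** *For any data, any initial $S_0\subseteq S^*$, any $D\ge D_0$ (for instance, $D=2\sqrt\rho$) and any $k\ge1$,*

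$$\|x^k-x^*\|_H\le e^{D/2}\Big(\frac Dk\Big)^k\|x^0-x^*\|_H. \tag{8}$$

*If the right-hand side is less than $2W^{-1/2}\min_{j\in S^*}|u_j^*|$, then SPAV terminates in at most $k+1$ iterations.*

*Proof.* The eigenvalues of $A_{t+1}^{-1}A_t$ are at least one, and their product is $e^{\Delta_t}$. Thus $A_t\preceq e^{\Delta_t}A_{t+1}$. Since $K_{V_t}=A_t-A_{t+1}$, we obtain

$$K_{V_t}\preceq\Delta_tA_t,\qquad K_{V_t}\preceq\Delta_te^{\Delta_t}A_{t+1}. \tag{9}$$

Let $\delta=u^t-u^{t+1}$. For $j\in V_{t+1}$, we have $u_j^t>0\ge u_j^{t+1}$, so $|u_j^{t+1}|\le\delta_j$. By (7) and (9),

$$r_{t+1}\le\delta^TK_{V_{t+1}}\delta\le\Delta_{t+1}\,\delta^TA_{t+1}\delta=\Delta_{t+1}(K_{V_t}u^t)^TA_{t+1}^{-1}K_{V_t}u^t\le\Delta_{t+1}\Delta_te^{\Delta_t}r_t. \tag{10}$$

The coordinates in $F^*$ are positive along the segment from $u^*$ to $u^k$. Consequently, $\Phi(u)-\frac12u^TA_*u$ is convex on this segment, and

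$$E(u^k)\le g(u^k)^TA_*^{-1}g(u^k)\le(e^{D_k}-1)r_k.$$

The last step uses $K_{V_k}\preceq A_k-A_*\preceq(e^{D_k}-1)A_*$. Together with (6) and (10), this gives

$$\Gamma_k\le e^{D_k}r_k\le e^{D_0}\,\Gamma_0\prod_{t=0}^{k-1}\Delta_t\prod_{t=1}^{k}\Delta_t.$$

The factors of each product sum to at most $D$, so each product is at most $(D/k)^k$. This proves (8).

By (4), $|u_j^k-u_j^*|^2\le(L^{-1})_{jj}\Gamma_k\le W\Gamma_k/4$. Under the last hypothesis, $u^k<0$ on $S^*$, and therefore $S_{k+1}=S^*$. ∎

Noise keeps the optimal multipliers away from zero.

**Lemma 4** *If the $a_i$ are independent and have densities bounded by $q$, then for every $j$ and $\gamma>0$,*

$$\mathbb P(|u_j^*|\le\gamma)\le2\gamma q\,\frac W{w_j}\Big(\frac1{w_j}+\frac1{w_{j+1}}+\frac1{\mu_j}\Big).$$

*Proof.* Fix all observations except $a_j$. Then $u_j^*$ is a continuous piecewise linear function of $a_j$. On a piece with free set $F$, its slope is $-(z_j-z_{j-1})$, where $z\ge0$ is column $j$ of $A_F^{-1}$ and $z_0=0$.

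The equations $(A_Fz)_i=0$, $i<j$, show that $(z_i-z_{i-1})/w_i$ is nondecreasing for $i\le j$. Hence

$$z_j-z_{j-1}\ge\frac{w_jz_j}{W}\ge\frac{w_j}{W(A_F)_{jj}}.$$

This bounds the length of the interval of values of $a_j$ on which $|u_j^*|\le\gamma$. ∎

**Theorem 5** *Fix $c>0$. Let $n^{-c}\le w_i\le n^c$ and $\mu_i\ge n^{-c}$. Let the $a_i$ be independent, with $\mathbb E|a_i|\le n^c$ and densities bounded by $n^c$. Put $D=1+2\sqrt\rho$. With probability at least $1-1/n$, SPAV terminates from every $S_0\subseteq S^*$ in*

$$O\Big(D+\frac{\ln n}{\ln(2+(\ln n)/D)}\Big) \tag{11}$$

*iterations, where the constant depends only on $c$. For $\rho=O(\log n)$, this is $O(\log n/\log\log n)$.*

*Proof.* Apply Markov's inequality and Lemmas 1 and 4. With the stated probability, $\Gamma_0\le n^{O(1)}$ for every initial set, and $\min_j|u_j^*|\ge n^{-O(1)}$. By Theorem 3, it suffices to have $k\ln(k/D)\ge D/2+C\ln n$ for a suitable constant $C$. A large enough constant multiple of the expression in (11) satisfies this inequality. ∎

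**Example 1.** Let $w_i=1$ and $\mu_i=n^2$, which is (3) with $t_i=i/n$ and $\mu=1$. Given $1\le k\le n/24$, choose disjoint sets $I_1,\dots,I_k$ in the middle third of the indexes, each of size at least $n/(4k)$. Add all remaining indexes to $I_k$. Put $\beta=104k$, let $\ell_j=\beta^s$ for $j\in I_s$, and take $a=B\ell$.

For the free set $F=I_1\cup\dots\cup I_s$, the iterate is

$$u=-\ell+A_F^{-1}K_F\ell.$$

By (4), the entries of $L^{-1}$ are at most $n/4$ and its row sums are at most $n^2/8$. Entrywise,

$$L^{-1}-L^{-1}KL^{-1}\le A_F^{-1}\le L^{-1}.$$

The entries of $A_F^{-1}$ with both indexes in the middle third are thus at least $n/9-n/32\ge n/13$. It follows that $A_F^{-1}K_F\ell$ is at most $\beta^s/8$ everywhere, and at least $\beta^s/(52k)=2\beta^{s-1}$ in the middle third.

Hence $u\le-1$ on $I_s$, and $u\ge1$ on the rest of $F$. Starting from the empty set, SPAV removes one set $I_s$ per iteration and makes exactly $k$ iterations. With $k=\lfloor n/24\rfloor$, the worst case is therefore linear even for $\rho<1$.

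Now take $k=\lfloor\ln n/(2\ln\ln n)\rfloor$ and $a=nB\ell+\epsilon$, with standard Gaussian $\epsilon$. For large $n$, the means are at most $n^2$ in absolute value. For any free set, the noise changes each $u_j$ by at most $\sqrt n\|\epsilon\|/2$, which is less than $n$ with high probability. The same $k$ iterations then occur, so the order $\log n/\log\log n$ in Theorem 5 is attained. The mean in this example is not monotone.

## 4 Convergence for a monotone response

Theorem 5 becomes weak when $\rho$ is large. We now remove the dependence on $\rho$ under the following assumption, in which $c>0$ is fixed.

**(A)** The weights are one and $\mu_i\ge n^{-c}$. The data are $a=\theta+\sigma\epsilon$, where $\sigma>0$, the vector $\epsilon$ is standard Gaussian, and $\theta_1\le\dots\le\theta_n\le\theta_1+n^c\sigma$. The penalties and $\theta$ do not depend on $\epsilon$.

In this section, $S_0$ is dual feasible, so $K$ is not redefined. Scaling the data does not affect the active sets, and we take $\sigma=1$. Write $\Lambda=\ln n$. All constants $C$ depend only on $c$.

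We shall show that $O(\Lambda)$ iterations bring $u^t$ below a solution of the optimality conditions perturbed at a few indexes. The number of these indexes is bounded by the progress made. The noise makes it unlikely that such a solution has many more degrees of freedom than $x^*$.

For the monotone cone in $R^m$, the projection of a standard Gaussian vector has expected squared norm $\sum_{i\le m}1/i$ [2]. The norm of this projection is 1-Lipschitz. We apply Gaussian concentration on each of the $O(n^2)$ segments, and then the Cauchy–Schwarz inequality. With probability at least $1-1/(3n)$, this gives

$$\epsilon^Th\le C\sqrt{p\Lambda}\,\|h\| \tag{12}$$

for every $p$ and every $h$ that is supported on $p$ disjoint segments and is nondecreasing on each. In particular, $\|\epsilon\|_\infty\le C\sqrt\Lambda$.

By Lemma 4, we can fix a deterministic $M=n^{O(1)}\ge\max\{n,4\}$ such that, outside a further event of probability $1/(3n)$,

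$$M^{-1}I\preceq L\preceq L+K\preceq MI,\qquad\|f\|\le M,\qquad\min_j|u_j^*|\ge1/M. \tag{13}$$

Then $\|y-u^*\|\le2M^2$ and $\|g(y)\|\le2M^3$ whenever $u^*\le y\le u^t$. Put $\eta=M^{-4}$.

The next lemma is where the monotonicity of $\theta$ is used.

**Lemma 6** *Suppose that (12) holds. For every $P\subseteq S^*$, there is a vector $\varphi$ with $0\le\varphi\le u_-^*$, $\varphi=u_-^*$ on $P$, and $\varphi^TL\varphi\le C|P|\Lambda$.*

*Proof.* Between consecutive elements of $P\cup F^*\cup\{0,n\}$, let $\varphi$ be the greatest convex minorant of $u_-^*$. It vanishes on every such stretch that has no endpoint in $P$. Thus $B\varphi$ is supported on at most $2|P|$ segments and is nondecreasing on each.

We have $\varphi_j=(u_-^*)_j$ wherever $(L\varphi)_j\ne0$. On $F^*$, we have $\varphi=0$ and $L\varphi\le0$. Since $Lu^*=f-Ku^*_+$, it follows that

$$\|B\varphi\|^2=(u_+^*-u^*)^TL\varphi\le-\varphi^TLu^*=-\varphi^Tf=\epsilon^TB\varphi-\sum_j\varphi_j(\theta_{j+1}-\theta_j)\le\epsilon^TB\varphi.$$

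Now apply (12). ∎

A *phase* consists of the iterations from $t$ to $t'=t+m+1$, where $m=\lceil7\ln M\rceil$. To analyze it, we compare SPAV with a slower monotone iteration, as one compares policy iteration with value iteration [13].

**Lemma 7** *Suppose that (12) and (13) hold. For every phase, there are a set $P$ with $|P|\le16(D_t-D_{t'})$ and a vector $y$ with $u^{t+m}\le y\le u^t$, such that $g(y)\ge0$, $g(y)\le\eta$ outside $P$, and*

$$\Gamma_{t'}\le E(y)\le C\big(|P|\Lambda+\Gamma_t-\Gamma_{t'}+1\big). \tag{14}$$

*Proof.* Let $A=A_t$, $G=A^{-1}$, $T=F_t\setminus F_{t'}$ and $\omega_j=\kappa_jG_{jj}$. Then

$$\sum_{j\in T}\omega_j\le-\ln\det(I-GK_T)=D_t-D_{t'},\qquad\sum_{j\in T}\kappa_j(u_j^t)^2\le\Gamma_t-\Gamma_{t'}. \tag{15}$$

The second bound follows from (6) by keeping only the penalty terms indexed by $T$.

*Choice of $P$.* Put into $P$ every $j\in T$ with $\omega_j\ge1/16$. Divide the other elements of $T$, from left to right, into groups whose total $\omega$ is between $1/16$ and $1/8$, and a remainder of total less than $1/16$. From each group, put into $P$ an index minimizing $(u_j^t)^2/G_{jj}$. By (15),

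$$|P|\le16(D_t-D_{t'}),\qquad\sum_{j\in P}(u_j^t)^2/G_{jj}\le16(\Gamma_t-\Gamma_{t'}). \tag{16}$$

Let $\bar A$ and $\bar K_T$ be obtained from $A$ and $K_T$ by deleting the rows and columns in $P$. The matrix $\bar A$ is block diagonal, and the elements of $T$ in any block have total $\omega$ at most $1/4$. Since $(\bar A^{-1})_{jj}\le G_{jj}$, each block of $\bar A^{-1}\bar K_T$ has trace at most $1/4$. Thus

$$\bar K_T\preceq\bar A/4. \tag{17}$$

*Construction of $y$.* The map $N(y)=f-K_{F_t}y_-$ is order preserving, and $g(y)=Ay-N(y)$ for $y\le u^t$. Let $y^0=u^t$, and define $y^{s+1}$ by

$$y^{s+1}=u^t\ \text{ on }P,\qquad Ay^{s+1}=N(y^s)\ \text{ outside }P.$$

We show by induction that $u^{t+s}\le y^s\le u^t$ and $g(y^s)\ge0$. The case $s=0$ follows from Lemma 1.

The vector $\zeta=y^s-y^{s+1}$ vanishes on $P$ and satisfies $\bar A\zeta=g(y^s)$ outside $P$. Hence $\zeta\ge0$. Outside $P$,

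$$g(y^{s+1})=N(y^s)-N(y^{s+1})\ge0. \tag{18}$$

On $P$, we have $g(y^{s+1})\ge g(u^t)\ge0$, because the off-diagonal entries of $L$ are nonpositive. Furthermore,

$$Au^{t+s+1}=f+K_{F_t\setminus F_{t+s+1}}u^{t+s+1}\le f+K_{F_t\setminus F_{t+s+1}}u^{t+s}=N(u^{t+s})\le N(y^s).$$

So $A(y^{s+1}-u^{t+s+1})\ge0$ outside $P$, while $y^{s+1}\ge u^{t+s+1}$ on $P$. Since $\bar A^{-1}\ge0$, we obtain $y^{s+1}\ge u^{t+s+1}$. This completes the induction.

For $s<m$, both $y^s$ and $y^{s+1}$ are positive on $F_{t'}$. The vector in (18) is then $\hat K\zeta$ for a diagonal matrix $0\le\hat K\le\bar K_T$. By (17), each step divides the $\bar A^{-1}$-norm of the part of $g$ outside $P$ by at least four. For $y=y^m$, this part has Euclidean norm at most $2M^44^{-m}\le\eta$.

*Proof of (14).* Since $y\ge u^{t+m}$ and $g(u^{t+m})\ge0$, convexity and (6) give $E(y)\ge E(u^{t+m})\ge\Gamma_{t'}$.

Let $\psi$ minimize $\psi^TA\psi$ subject to $\psi\ge u^t$ on $P$. Then $\psi=G\nu\ge0$ for some $\nu\ge0$ supported on $P$. If $\nu_j>0$, then $u_j^t=\psi_j\ge G_{jj}\nu_j$. Therefore

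$$\psi^TA\psi=\sum_{j\in P}\nu_ju_j^t\le\sum_{j\in P}(u_j^t)^2/G_{jj}. \tag{19}$$

Take $\varphi$ from Lemma 6 and set $z=u^*+\varphi+\psi$. Then $z\ge u^*$ everywhere, and $z\ge y$ on $P$.

Let $\Phi_t$ be $\Phi$ with $K$ replaced by $K_{F_t}$. At $y$ and at $u^*$, it has the same value and gradient as $\Phi$. By convexity,

$$\Phi(y)\le\Phi_t(z)+g(y)^T(y-z)\le\Phi_t(z)+\eta\|y-u^*\|_1\le\Phi_t(z)+\tfrac12.$$

At $u^*+\varphi$, the function $\Phi_t$ has value $\Phi(u^*)+\frac12\varphi^TL\varphi$ and gradient $L\varphi$. Its curvature is everywhere at most $A$. Consequently,

$$E(y)\le\varphi^TL\varphi+2\varphi^TL\psi+\psi^TA\psi+1\le2\varphi^TL\varphi+2\psi^TA\psi+1.$$

Lemma 6, (16) and (19) finish the proof. ∎

It remains to bound $D_{t'}$. Define the degrees of freedom of a free set by

$$\mathrm{df}(F)=n-1-\operatorname{tr}(A_F^{-1}L).$$

This is a nondecreasing function of $F$. The next lemma is an exponential form of Stein's relation between degrees of freedom and correlation with the noise. Related uses of that relation are found in [3, 11].

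**Lemma 8** *Fix $b\ge0$. Let $v$ solve $g(v)=b$, and put $F_b=\{j:v_j>0\}$ and $h=B(v-u^*)$. Then*

$$\mathbb E\exp\Big\{(\ln2)\big(\mathrm{df}(F_b)-\mathrm{df}(F^*)\big)-\epsilon^Th-\tfrac12\|h\|^2\Big\}\le1.$$

*Proof.* The vector $h$ is a continuous piecewise affine function of $\epsilon$. Outside finitely many hyperplanes, no coordinate of $u^*$ or $v$ vanishes, and the Jacobian of $h$ is

$$J=B(A_*^{-1}-A_{F_b}^{-1})B^T.$$

By (5), $F_b\supseteq F^*$. Hence $0\preceq J\preceq BL^{-1}B^T\preceq I$. Also, $\operatorname{tr}J=\mathrm{df}(F_b)-\mathrm{df}(F^*)$.

Thus $h$ is a monotone operator, and $\epsilon\mapsto\epsilon+h$ is injective. Changing variables in the integral of the Gaussian density gives

$$\mathbb E\big[\det(I+J)\exp(-\epsilon^Th-\|h\|^2/2)\big]\le1.$$

Finally, $\det(I+J)\ge2^{\operatorname{tr}J}$. ∎

The last lemma passes from degrees of freedom to determinants.

**Lemma 9** *Let $F\supseteq F^*$, and let $P$ be a set of $p$ indexes. Suppose that every $j\in F\setminus F^*$ has $(A_*^{-1})_{jk}\ge\tau=1/(6M^5)$ for some $k\in P$. Then*

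$$\ln\frac{\det A_F}{\det A_*}\le C\Lambda\big(\mathrm{df}(F)-\mathrm{df}(F^*)+p\Lambda\big).$$

*Proof.* We may assume that $p\ge1$. For a segment $X$, let $\alpha(X)=\det A_*[X]$, with $\alpha(\emptyset)=1$. The diagonal entries of $A_*$ are at least two, and the adjacent entries are $-1$. By the three-term recurrence, extending a segment of length $i-1$ at either end multiplies $\alpha$ by at least $(i+1)/i$.

Let $X$ and $Y$ be adjacent nonempty segments. Let $X'$ and $Y'$ be obtained from them by removing the two indexes at which they meet. Then

$$\alpha(X\cup Y)=\alpha(X)\alpha(Y)-\alpha(X')\alpha(Y')\ge\alpha(X)\alpha(Y)/n.$$

Cramer's rule now gives, for $j\le k$,

$$(A_*^{-1})_{jk}=\frac{\alpha([1,j-1])\,\alpha([k+1,n-1])}{\alpha([1,n-1])}\le\frac{n^2}{\alpha([j,k])}. \tag{20}$$

Assign each $j\in F\setminus F^*$ to an index $k\in P$ as in the hypothesis. Let $X_k$ be the shortest segment containing $k$ and the indexes assigned to it. Let $Q$ consist of $P$ and the outer neighbors of all $X_k$, so that $|Q|\le3p$.

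Deleting $Q$ leaves at most $3p+1$ segments. Each of them is either disjoint from all $X_k$, or lies in some $X_k$ on one side of $k$. Let $U$ be the union of those of the second kind. The sets $F$ and $F^*$ agree outside $Q\cup U$, and (20) implies

$$\ln\det A_*[U]\le(3p+1)\ln(n^2/\tau)\le Cp\Lambda. \tag{21}$$

For matrices $Z_1\succeq Z_2\succ0$, the eigenvalues $\xi\ge1$ of $Z_2^{-1}Z_1$ interlace when the same index is deleted from both matrices. Such a deletion lowers $\sum\ln\xi$ by at most $\ln\xi_{\max}$. It lowers $\sum(1-1/\xi)$ by an amount between zero and one. For the pair $(A_F,L)$, the latter sum is $\mathrm{df}(F)$. Let $\mathrm{df}_U(F)$ denote this sum for $(A_F[U],L[U])$.

All the eigenvalues involved are at most $M^2$. After deleting $Q$ and cancelling the common blocks, we get

$$\ln\frac{\det A_F}{\det A_*}\le\ln\frac{\det A_F[U]}{\det A_*[U]}+6p\ln M,$$

$$\mathrm{df}_U(F)-\mathrm{df}_U(F^*)\le\mathrm{df}(F)-\mathrm{df}(F^*)+3p.$$

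For $\xi\ge1$, we have $1-1/\xi\le\ln\xi\le(1+\ln\xi)(1-1/\xi)$. The first inequality, (21) and $\det L[U]\ge1$ give $\mathrm{df}_U(F^*)\le Cp\Lambda$. The second gives

$$\ln\frac{\det A_F[U]}{\det A_*[U]}\le\ln\frac{\det A_F[U]}{\det L[U]}\le(1+2\ln M)\,\mathrm{df}_U(F).$$

Combining these bounds proves the lemma. ∎

We can now prove the main result.

**Theorem 10** *Under assumption (A), with probability at least $1-1/n$, SPAV returns the exact solution of (2) in $O(\log^4n)$ iterations. This holds simultaneously for all dual feasible initial sets, including $S_0=\emptyset$. The expected number of iterations is also $O(\log^4n)$. The constants depend only on $c$.*

*Proof.* For $0\le p<n$, let $\mathcal B_p$ consist of the vectors whose entries are positive integer multiples of $\eta$ not exceeding $3M^3$, with at most $p$ entries different from $\eta$. Then $\ln|\mathcal B_p|\le Cp\Lambda$. By Lemma 8, Markov's inequality and a union bound, with probability at least $1-1/(3n)$,

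$$(\ln2)\big(\mathrm{df}(F_b)-\mathrm{df}(F^*)\big)\le\epsilon^Th+\tfrac12\|h\|^2+C(p+1)\Lambda \tag{22}$$

for all $p$ and all $b\in\mathcal B_p$. From now on, assume (12), (13) and (22). These events do not involve the initial set.

Consider a phase, take $P$ and $y$ from Lemma 7, and let $p=|P|$. Round each entry of $g(y)$ up to a positive multiple of $\eta$. This gives $b\in\mathcal B_p$ with $b=\eta$ outside $P$. Let $v$ and $h$ be as in Lemma 8. We have $v\ge y$ by (5), and $\|v-y\|\le M\sqrt n\,\eta$. Therefore

$$F_{t'}\subseteq F_b,\qquad\|h\|\le\sqrt{E(y)}+1.$$

Since $v\ge u^*$, we also have

$$L(v-u^*)\le A_*(v-u^*)\le b. \tag{23}$$

By (23), the vector $h-\eta BL^{-1}\mathbf 1$ consists of at most $p+1$ nondecreasing pieces. It is within distance $1/n$ of $h$. So (12) gives $\epsilon^Th\le C\sqrt{(p+1)\Lambda}\,(\|h\|+1)$. Inserting this into (22) and using (14), we obtain

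$$\mathrm{df}(F_{t'})-\mathrm{df}(F^*)\le C\big(\Gamma_t-\Gamma_{t'}+(p+1)\Lambda\big).$$

Let $j\in F_{t'}\setminus F^*$. By (13) and (23),

$$1/M\le v_j-u_j^*\le(A_*^{-1}b)_j.$$

The entries of $b$ outside $P$ contribute at most $M\sqrt n\,\eta\le1/(2M)$ to the right-hand side. Hence $(A_*^{-1})_{jk}\ge1/(6M^5)$ for some $k\in P$. Lemma 9 therefore applies, and

$$D_{t'}\le C\Lambda\big(\Gamma_t-\Gamma_{t'}+(p+1)\Lambda\big). \tag{24}$$

Set $\Psi_t=D_t+\Gamma_t/\Lambda$. Since $p\le16(D_t-D_{t'})$, inequalities (14) and (24) give $\Psi_{t'}\le R(\Psi_t-\Psi_{t'}+1)$ with $R=C\Lambda^2$. Equivalently,

$$\Psi_{t'}-R\le\frac R{R+1}(\Psi_t-R).$$

By Lemma 1 and (13), $\Psi_0\le n^{O(1)}$. After $O(\Lambda^3)$ phases, each of $O(\Lambda)$ iterations, we thus have $\Psi_t\le R+1$. Apply Theorem 3 from this point with $D=R+1$. In view of (13), SPAV terminates within $O(\Lambda^2)$ further iterations.

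On the exceptional event, there are at most $n-1$ iterations. This gives the bound on the expectation. ∎

## 5 Conclusions

The linear iteration bound of [4] has the right order in the worst case, but it is far from the behavior of SPAV under the observation model (1). For positive weights and penalties, the algorithm converges superlinearly from the first iteration, at a rate bounded in terms of $\rho$ alone. Under assumption (A), a dual feasible start leads to exact termination in $O(\log^4n)$ iterations with high probability. The resulting cost is $O(n\log^4n)$ arithmetic operations, in place of $O(n^2)$. Under the assumptions of Theorem 5 with $\rho=O(\log n)$, it is $O(n\log n/\log\log n)$.

We do not claim that the exponent four is optimal. Theorem 10 does not cover unequal weights, non-Gaussian errors, zero penalties, or warm starts with negative multipliers. These cases remain to be studied.
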